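# Scheduling Subset Tests Continuously: Tight Approximation Ratios for MAX and SUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** In continuous test scheduling we are given $n$ elements with priorities and an explicit list of tests, each a subset of at most $\Delta$ elements. A deterministic schedule invokes one test per step, forever, and each element pays its priority times its longest wait for a test that contains it. Cohen, Kaplan, and Mansour approximated the maximum payment ($\mathrm{MAX}_e$) within $O(\log^2 n)$ and the total payment ($\mathrm{SUM}_e$) within $O(\log n)$. Later work reduced the first ratio to $O(\log n)$.

We give deterministic polynomial-time algorithms with ratio $\ln\Delta+O(\ln\ln\Delta)$ for $\mathrm{MAX}_e$ and ratio $O(\log n/\log\log n)$ for $\mathrm{SUM}_e$. Unless P = NP, the first ratio is optimal up to its second-order term. We prove that the second is optimal up to a constant factor under the Exponential Time Hypothesis.

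## 1 Introduction

A test scheduling instance $(E,\mathcal S,\boldsymbol p)$ consists of a set $E$ of $n$ elements, a list $\mathcal S$ of $m$ subsets of $E$ called tests, and a priority $p_e>0$ for each element. A continuous schedule is an infinite sequence of tests. The model describes background monitoring for silent network failures, where elements are links and tests are probe paths [4].

We consider deterministic schedules and charge each element for its worst wait over time. The $\mathrm{MAX}_e$ objective $\mathsf M_e\mathsf M_t$ is the weighted maximum of these waits, and the $\mathrm{SUM}_e$ objective $\mathsf E_e\mathsf M_t$ is their weighted sum.

Cohen et al. [4] obtained ratios $O(\log n+\log\ell)$ for $\mathsf M_e\mathsf M_t$ and $O(\log\ell)$ for $\mathsf E_e\mathsf M_t$, where $\ell$ bounds the number of tests containing an element. Cohen, Kaplan, and Mansour [5] gave combinatorial algorithms with ratios $O(\log^2 n)$ and $O(\log n)$, respectively (their Theorem 3 and Lemma 4).

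The $\mathsf M_e\mathsf M_t$ problem has since appeared under other names. Cicerone et al. [3] called it the fair hitting sequence problem and gave a randomized $O(\log n)$-approximation. Mendoza-Cadena, Merino, Nielsen, and Schewior [9] studied it as combinatorial bamboo garden trimming and gave a deterministic $O(\log n)$-approximation. For $\mathsf E_e\mathsf M_t$, we know of no earlier ratio $o(\log n)$ on general instances, and of no superconstant hardness result.

**Contributions:** We improve on both ratios, using deterministic polynomial-time algorithms.

For $\mathsf M_e\mathsf M_t$ we obtain the ratio $\ln\Delta+O(\ln\ln\Delta)$ when tests have at most $\Delta$ elements (Section 3). This is at most $(1+o(1))\ln n$, and it is independent of $n$ when tests have bounded size. It matches the NP-hardness bound $\ln\Delta-O(\ln\ln\Delta)$ that the problem inherits from set cover.

For $\mathsf E_e\mathsf M_t$ we obtain the ratio $O(\log n/\log\log n)$ (Section 4). The scheduler fills in a fixed pattern of repetitions that depends only on $n$.

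In Section 5 we show that $\mathsf E_e\mathsf M_t$ has no constant-factor approximation unless P = NP. Under the Exponential Time Hypothesis (ETH), the order $\log n/\log\log n$ is optimal for algorithms that run in time polynomial in the input size. The instances used for this last bound have superpolynomially many tests as a function of $n$. Section 6 combines the two schedulers.

## 2 Preliminaries

We use the notation of [4, 5]. For a schedule $\boldsymbol\sigma=\sigma_1,\sigma_2,\ldots$ and a time $t\ge0$, the *cover time* is $T(e,t)=\min\{d\ge1\mid e\in\sigma_{t+d}\}$. As in the calculations of [5], the covering test is counted. Let $\mathsf M_t[e]=\sup_tT(e,t)$. In a periodic schedule this is the largest distance between consecutive tests that contain $e$. The objectives are

$$\mathsf M_e\mathsf M_t[\boldsymbol\sigma]=\max_e p_e\mathsf M_t[e],\qquad \mathsf E_e\mathsf M_t[\boldsymbol\sigma]=\sum_e p_e\mathsf M_t[e].$$

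The prefix $\mathrm{opt}_D$ denotes the infimum over deterministic schedules. An approximation algorithm outputs one period of a periodic schedule.

We assume that $n\ge3$, that $\Delta\ge3$ bounds the size of every test, and that each element $e$ belongs to some test $s_e$. We have not optimized constants.

### 2.1 Memoryless schedules

For a distribution $\boldsymbol q$ on tests, let $Q_e=\sum_{s\ni e}q_s$. Note that $\sum_eQ_e\le\Delta$. The *memoryless optima* bound the deterministic ones from below.

**Lemma 1.** [4] *We have $\min_{\boldsymbol q}\max_ep_e/Q_e\le\mathrm{opt}_D\text{-}\mathsf M_e\mathsf M_t$ and $\min_{\boldsymbol q}\sum_ep_e/Q_e\le\mathrm{opt}_D\text{-}\mathsf E_e\mathsf M_t$.*

Indeed, any limit point of the empirical test frequencies of a schedule has $Q_e\ge1/\mathsf M_t[e]$. The first minimum is found by a linear program. The second is given by a convex program [4], which we only need to solve within a factor of 2.

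With uniform priorities, minimizing $\mathsf M_e\mathsf M_t$ is the set cover problem [4]. Hence, unless P = NP, the ratio $(1-\epsilon)\ln n$ is unattainable for every fixed $\epsilon>0$ [6]. So is the ratio $\ln\Delta-C\ln\ln\Delta$, for an absolute constant $C$ and every large fixed $\Delta$ [14].

### 2.2 Trees

Like the schedulers of [2, 4], ours organize time by complete binary trees. Here a node stands for an interval of time. We identify a node $v$ of height $j$ with its set of $|v|=2^j$ leaves.

**Lemma 2.** *Suppose that slots are attached to the leaves of a forest and jobs to its nodes, and that the subtree of each node contains at least as many slots as jobs. Then we can efficiently assign the jobs to distinct slots, each job within the subtree of its node.*

*Proof.* Process the nodes bottom-up and use any free slots. When we reach $v$, only jobs from its subtree occupy slots in that subtree, so enough slots remain. □

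## 3 $\mathrm{MAX}_e$ schedulers

We round a distribution $\boldsymbol q$ by repeatedly halving a multiset of tests, as in the construction of $\epsilon$-approximations [8]. Elements that become poorly covered in some interval are *marked* there and receive extra tests, as in rounding with alterations [13]. The difficulty is to make the extra tests sparse in every interval, since sparsity on average does not bound the longest wait.

Let $b$ be the least power of 2 that is at least $\max\{256,2\ln\Delta\}$, and set

$$H=\lceil\ln\Delta+19\ln b\rceil,\qquad \tau=4\log_2b,\qquad f(\mu)=\mu-\mu^{3/4}.$$

Since $19\ln b\le b/2$, we have $H\le b$.

We first multiply $\boldsymbol q$ by $1-1/b$ and add $1/(bn)$ to the frequency of $s_e$ for each $e$. Until the last step of the analysis, $\boldsymbol q$ and $Q_e\ge1/(bn)$ refer to this modified distribution. Define the integer $h_e\ge0$ by $1\le Q_e2^{h_e}<2$. The *weight* of $e$, and of each mark of $e$, is $w_e=2^{-h_e}\le Q_e$. Thus $\sum_ew_e\le\Delta$.

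**Cells and windows.** Arrange $2b$ trees of height $L=\max_eh_e+\tau+2\lceil\log_2m\rceil$ in a cycle. Their total size is polynomial. The *cells* of $e$ are the nodes of height $h_e$. A *window* of $e$ is the union of

$$K_e=\lceil H/(Q_e2^{h_e})\rceil\le b$$

cyclically consecutive cells. Our goal is to cover $e$ in each of its windows.

**Splitting.** Each node $v$ will receive $|v|$ copies of tests. Let $c_e(v)$ be the number of these that contain $e$. A root receives $\lfloor q_s2^L\rfloor$ copies of each test $s$, padded arbitrarily to $2^L$ copies. As $Q_e2^L\ge m^2$, every root satisfies

$$c_e(v)\ge f(Q_e|v|).\tag{1}$$

To *split* a node, we pair its copies arbitrarily and send one member of each pair to each child. In a *random split*, the pairs are oriented independently and uniformly. Round $j$ splits all nodes of height $j$. In this round, $e$ is *far* if $j>h_e+\tau$, and *near* if $h_e<j\le h_e+\tau$.

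**Algorithm 1** (SplitAndRepair)

1. For $j=L,\ldots,1$:
   - (a) Split the nodes of height $j$, as specified in the proof of Lemma 4.
   - (b) For each far $e$ and each node $v$ of height $j$, mark $e$ at $v$ if $e$ has no mark above $v$ and a child of $v$ violates (1).
   - (c) For each $e$ with $h_e=j-1$ and each *live* window $J$ of $e$ that holds no copy containing $e$, mark $e$ at the first cell of $J$. A window is live if it is disjoint from all nodes at which step (b) has marked $e$.
2. For each mark of an element $e$ at a node $v$, attach a job $s_e$ to each cell of $e$ inside $v$.
3. Add a spare slot to every $b$-th leaf, and place the jobs in the spare slots by Lemma 2. Fill unused slots arbitrarily.
4. Output the leaves in order. Each contributes its copy, followed by its spare slot if it has one.

**Theorem 1.** *Given a rational distribution $\boldsymbol q$ with all $Q_e>0$, SplitAndRepair runs in deterministic polynomial time. In terms of the given distribution, its schedule satisfies*

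$$\mathsf M_t[e]\le\frac{\ln\Delta+19\ln b+8}{Q_e}\qquad\text{for every }e.$$

*In particular, $\mathsf M_e\mathsf M_t$ can be approximated within $\ln\Delta+O(\ln\ln\Delta)$.*

We need two lemmas. For a window $J$ of $e$, put $P(e,J,v)=(1-|J\cap v|/|v|)^{c_e(v)}$, with $0^0=1$.

**Lemma 3.** *Consider a random split of $v$ into its children $v_0,v_1$.*

*(i) If $\mu=Q_e|v|\ge2$ and $v$ satisfies (1), then the probability that a child violates (1) is at most $2\exp(-\sqrt\mu/64)$.*

*(ii) $\mathbb E[P(e,J,v_0)P(e,J,v_1)]\le P(e,J,v)$.*

*Proof.* (i) Let $c=c_e(v)$. The count $c_e(v_i)$ has mean $c/2$ and is a constant plus a sum of at most $c$ independent fair bits. Moreover,

$$f(\mu)/2-f(\mu/2)=(2^{-3/4}-1/2)\mu^{3/4}\ge0.09\,\mu^{3/4}.$$

By Hoeffding's inequality, $v_i$ violates (1) with probability at most $\exp(-2(c/2-f(\mu/2))^2/c)$. Since $f(\mu/2)\ge0$, this bound decreases in $c$ for $c\ge f(\mu)$. At $c=f(\mu)\le\mu$ it is at most $\exp(-0.0162\sqrt\mu)\le\exp(-\sqrt\mu/64)$.

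(ii) Let $y_i=1-|J\cap v_i|/|v_i|$ and $y=(y_0+y_1)/2$, so that $P(e,J,v)=y^{c_e(v)}$. The product has one independent factor for each pair. Its expectation is $1$, $y$, or $y_0y_1\le y^2$ when zero, one, or two members of the pair contain $e$. □

**Lemma 4.** *The splits can be chosen in deterministic polynomial time so that the marks on every root-to-leaf path have total weight at most $1/b$.*

*Proof.* In round $j$, group the nodes of height $j$ into aligned *zones* of $b$ consecutive nodes. The number of zones is even. A window of a near element is no longer than a zone, so it meets at most the zone where it starts and the next one.

At any moment, the nodes that hold copies and have not yet been split partition the leaves. Let $P(e,J)$ be the product of $P(e,J,v)$ over these nodes. The potential of zone $z$ in round $j$ is

$$\Phi_j(z)=\sum_{e\text{ near}}8^{\,j-h_e}w_e\sum_{\substack{J\text{ live window of }e\\ \text{starting in }z}}P(e,J).$$

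The live windows of $e$ are already determined when $e$ becomes near.

We first bound the contribution of an element at the start of round $j=h_e+\tau$, when it becomes near. By induction from the roots, every node $v$ of height $j$ that meets a live window satisfies (1). Since $Q_e|v|\ge2^\tau=b^4$, this gives $c_e(v)\ge(1-1/b)Q_e|v|$. As $Q_e|J|\ge H$ and $H\le b$,

$$P(e,J)\le\exp\big(-(1-1/b)Q_e|J|\big)\le3\exp(-H).$$

Exactly $b2^\tau$ windows of $e$ start in a zone, and $8^\tau\cdot b2^\tau=b^{17}$. So the elements that become near in round $j$ initially contribute at most

$$\eta_j=3b^{17}\exp(-H)\sum_{e:\,h_e+\tau=j}w_e$$

to each $\Phi_j(z)$.

Next, let $X_j(z)$ be the weight of the marks made by step (b) in zone $z$ in round $j$. By Lemma 3(i), under random splits its expectation is at most

$$\lambda_j=2b\sum_{e:\,j>h_e+\tau}w_e\exp\big(-2^{(j-h_e)/2}/64\big).$$

Since $b\ge256$ and $2^{i/2}\ge i/2$,

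$$\sum_{i\ge1}\exp(-b^22^{i/2}/64)\le\sum_{i\ge1}\exp(-2bi)\le\exp(-H).$$

Therefore

$$\sum_j\eta_j\le3b^{17}\Delta\exp(-H),\qquad\sum_j\lambda_j\le2b\Delta\exp(-H).\tag{2}$$

We now choose the splits. Splitting the nodes of zone $z$ affects only the potentials of $z-1$ and $z$. By Lemma 3(ii), random splits do not increase these potentials in expectation. Hence there are splits for which

$$X_j(z)+\big[\Phi_j(z-1)+\Phi_j(z)\big]_{\rm after}\le\lambda_j+\big[\Phi_j(z-1)+\Phi_j(z)\big]_{\rm before}.\tag{3}$$

We find them by the method of conditional expectations, orienting one pair at a time. The conditional expectations are sums of binomial probabilities and of products over pairs, so they can be computed exactly in polynomial time. We treat the even zones first and the odd zones second.

Suppose all potentials are at most $U$ at the start of the round. In each of the two passes, the pairs $\{z-1,z\}$ are disjoint. By (3), all potentials are at most $2U+\lambda_j$ after the first pass and at most $4U+3\lambda_j$ after the second. The latter bound also holds for every $X_j(z)$.

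When the next round starts, zones are halved, and the coefficient of each element that remains near drops by a factor of 8. Define $V_{L+1}=0$ and

$$V_j=4(V_{j+1}/8+\eta_j)+3\lambda_j=V_{j+1}/2+4\eta_j+3\lambda_j.$$

By induction, $V_j$ bounds every $\Phi_j(z)$ and every $X_j(z)$ at the end of round $j$.

Fix a root-to-leaf path. In round $j$, step (b) puts weight at most $V_j$ on it. Each mark made in step (c) comes from a live window with $P(e,J)=1$, which contributes $8w_e$ to the potential of the zone containing the mark. So step (c) also puts weight at most $V_j$ on the path. By (2), the total is at most

$$2\sum_jV_j\le16\sum_j\eta_j+12\sum_j\lambda_j\le72\,b^{17}\Delta\exp(-H)\le72/b^2\le1/b.\qquad\square$$

*Proof of Theorem 1.* We first check that step 3 succeeds. Charge each job of $e$ to the leaves of its cell, $w_e$ to each leaf. By Lemma 4, a leaf is charged at most $1/b$, so the subtree of a node $v$ contains at most $|v|/b$ jobs. If $|v|<b$, it contains none. Otherwise it has exactly $|v|/b$ spare slots. Thus Lemma 2 applies.

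Every window of $e$ now holds a test containing $e$. A window that is not live contains a whole cell inside a marked node, and that cell has a job $s_e$. A live window either holds a copy containing $e$ or has such a job in its first cell.

Two consecutive tests containing $e$ therefore lie within $K_e+1$ consecutive cells. These cells have $Y\le(H+4)/Q_e$ leaves and at most $Y/b+1$ spare slots. Hence $\mathsf M_t[e]\le(1+1/b)(H+4)/Q_e$.

Returning to the original distribution costs a factor of at most $b/(b-1)$. Since $H\le b$, we have $\frac{b+1}{b-1}(H+4)\le H+7$, which gives the stated bound. The approximation ratio follows from Lemma 1 and $b=O(\ln\Delta)$. □

## 4 $\mathrm{SUM}_e$ schedulers

We construct a periodic sequence of *symbols* and then substitute a test for each symbol. Think of the tests as independent samples from $\boldsymbol q$. A union bound shows that an element is covered in all intervals of a given length if these intervals contain few distinct blocks of symbols, or if the blocks are large. We let the size of a block grow logarithmically with the number of blocks of its kind. The blocks grow by a double-or-nothing rule, as in the St. Petersburg game, and this saves a factor of $\log\log n$.

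Set

$$L=\lceil\log_2n\rceil,\quad\kappa=\max\{1,\lfloor\tfrac12\log_2L\rfloor\},\quad R=2^\kappa-1,\quad A=2R+\lceil L/\kappa\rceil.$$

Then $R\le\sqrt L$ and $A=O(\log n/\log\log n)$. Let $a(r)$ be the largest power of 2 that is at most $r+1$. We have

$$\frac{r+2}2\le a(r)\le r+1,\qquad\sum_{r=0}^{R-1}\frac1{a(r)}=\kappa.\tag{4}$$

Take one tree of height $L$. Each node $v$ gets an *age* in $\{0,\ldots,R-1\}$ and a *block* $B(v)$ of symbols. A node of age 0 is a *founder*, and its block is $\{0,\ldots,|v|-1\}$. The root is a founder. The children of an internal node $v$ of age $r$ are determined as follows.

- If $r=R-1$, both children are founders.
- If $r<R-1$ and $a(r+1)=a(r)$, both children have age $r+1$. They inherit the lower and upper halves of $B(v)$.
- If $r<R-1$ and $a(r+1)=2a(r)$, the left child has age $r+1$ and inherits all of $B(v)$. The right child is a founder.

By induction, the block of a node of height $j$ and age $r$ is one of the intervals in the partition of $\{0,\ldots,2^{j+r}-1\}$ into intervals of length $a(r)2^j$. Consequently,

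$$\text{the nodes of height }j\text{ and age }r\text{ have at most }2^r\text{ distinct blocks.}\tag{5}$$

A node is *terminal* if it is a leaf or has age $R-1$.

**Algorithm 2** (PatternSchedule)

1. Attach to each terminal node $v$ one job for each symbol of $B(v)$.
2. Give each leaf $A$ slots, and place the jobs by Lemma 2.
3. Assign a test to each symbol, as specified in the proof of Theorem 2. Fill unused slots arbitrarily.
4. Alternate between cycling through these $A2^L$ slots and cycling through the tests $s_e$ ($e\in E$), padded to a list of length $2^L$.

**Theorem 2.** *Given a rational distribution $\boldsymbol q$ with all $Q_e>0$, PatternSchedule computes in deterministic polynomial time a schedule with*

$$\mathsf E_e\mathsf M_t[\boldsymbol\sigma]\le28A\sum_ep_e/Q_e.$$

*In particular, $\mathsf E_e\mathsf M_t$ can be approximated within $O(\log n/\log\log n)$.*

We first show that the jobs fit.

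**Lemma 5.** *Step 2 succeeds. Afterwards, for every node $v$, all symbols of $B(v)$ appear in slots below $v$.*

*Proof.* The *family* of a founder consists of the founder and all nodes that inherit from it, directly or indirectly. The families partition the tree. For any $v$, the blocks of the terminal nodes of its family in its subtree partition $B(v)$. This gives the second claim once the jobs are placed.

We count the jobs in the subtree of $v$. Its own family contributes $|B(v)|\le R|v|$. Every other family in this subtree has a founder $u$ strictly below $v$, and contributes $|u|$. The founders of height less than $R-1$ contribute at most $R|v|$ in total, since nodes of equal height are disjoint.

Let $u$ be a founder of height at least $R-1$. For each $r<R$, the blocks of the members of age $r$ of its family partition $B(u)$. A member $u'$ of age $r$ has $|u'|=|B(u')|/a(r)$. By (4), the sum of $|u'|$ over the whole family is therefore $\kappa|u|$. The sum of $|u'|$ over all proper descendants of $v$ is at most $L|v|$. So these founders contribute at most $L|v|/\kappa$ jobs.

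The total is at most $A|v|$, and Lemma 2 applies. □

*Proof of Theorem 2.* Let $Z_{e,j}$ be the number of distinct blocks of nodes of height $j$ in which no symbol is assigned a test containing $e$. If $Z_{e,j}=0$, then by Lemma 5 the element $e$ is covered below every node of height $j$. Allowing for the alternation, we get $\mathsf M_t[e]\le4A2^j$. For $j=L$ this bound holds regardless of $Z_{e,L}$, because of the tests $s_e$.

Let $j_e$ be the least integer with $Q_e2^{j_e}\ge3$, so that $2^{j_e}<6/Q_e$. We claim that

$$\mathsf M_t[e]\le4A\Big(2^{j_e}+\sum_{j_e\le j<L}2^jZ_{e,j}\Big).\tag{6}$$

This is immediate if $j_e\ge L$. Otherwise, let $j^*$ be the first $j\in[j_e,L)$ with $Z_{e,j}=0$, or $L$ if there is none. The expression in parentheses is at least $2^{j_e}+\sum_{j_e\le j<j^*}2^j=2^{j^*}$, which proves (6).

Now assign independent samples from $\boldsymbol q$ to the symbols. For $x=Q_e2^j\ge3$, (4) and (5) give

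$$\mathbb E[Z_{e,j}]\le\sum_{r\ge0}2^r\exp\Big(-\frac{(r+2)x}2\Big)=\frac{\exp(-x)}{1-2\exp(-x/2)}\le2\exp(-x).$$

Since $\sum_{i\ge0}2^{i+1}\exp(-3\cdot2^i)<1/6$, the right side of (6) has expectation at most $4A\cdot\frac76\cdot2^{j_e}\le28A/Q_e$.

To derandomize, fix the tests of the $2^L<2n$ symbols one at a time. Each time, minimize the conditional expectation of the priority-weighted sum of the right sides of (6). This takes polynomial time: the conditional probability that a block misses $e$ is either 0 or $(1-Q_e)^d$, where $d$ is its number of unassigned symbols. Lemma 1 then gives the approximation ratio. □

## 5 Hardness for $\mathrm{SUM}_e$

ETH asserts that 3SAT cannot be decided in time subexponential in the number of variables.

**Theorem 3.** *Unless P = NP, $\mathsf E_e\mathsf M_t$ has no polynomial-time constant-factor approximation. There is a constant $c_0>0$ such that, under ETH, no algorithm running in time polynomial in the input size approximates it within $c_0\log n/\log\log n$ for all large $n$.*

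The reduction hides a version of the binary tree instance of [5, Section 5.2] behind a multi-prover system, in the manner of the set cover reductions of Feige [7] and Moshkovitz [10]. We use two published results.

**Label Cover** [11]. An instance is a bipartite graph $(U,V,F)$ with a map $\pi_f:\Sigma_U\to\Sigma_V$ for each edge $f\in F$. A labeling of the vertices satisfies $f=(u,v)$ if $\pi_f$ maps the label of $u$ to the label of $v$. For every $\nu$ and every $\epsilon>0$, which may depend on $\nu$, a 3SAT formula of size $\nu$ reduces to an instance with $\mathrm{poly}(\nu,1/\epsilon)$ edges and alphabets of size at most $2^{\mathrm{poly}(1/\epsilon)}$. The reduction takes time $\mathrm{poly}(\nu)2^{\mathrm{poly}(1/\epsilon)}$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than an $\epsilon$ fraction.

**Almost independent bits** [1, 12]. For a finite set $\Sigma$, an integer $d$, and $\delta>0$, there is a multiset $\mathcal H$ of $\mathrm{poly}(d,\log|\Sigma|,1/\delta)$ functions $\Sigma\to\{0,1\}$ with the following property. A uniform $h\in\mathcal H$ takes any prescribed values on any $i\le d$ distinct points with probability within $\delta$ of $2^{-i}$. It can be constructed in time $\mathrm{poly}(d,|\Sigma|,1/\delta)$.

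### 5.1 The reduction

For a sufficiently large integer $L$, set

$$k=2^L,\qquad\alpha=\Big\lfloor\frac L{32(\ln L+3)}\Big\rfloor,\qquad\epsilon=\frac1{64k^6}.$$

Take the Label Cover instance for this $\epsilon$, and let $N=|F|$. Take $\mathcal H$ on $\Sigma_V$ with $d=2L$ and $\delta=4^{-L}/100$. Let $P$ be a prime between $\max\{k,N\}$ and $2\max\{k,N\}$. Number the edges at each vertex starting from 0.

A *seed* $\omega=(f,y_1,y_2,y_3,y_4)\in\Omega=F\times\mathbb Z_P^4$ determines the endpoint $v\in V$ of $f$. For each $0\le i<k$, it also determines two edges:

- $f_i$ is edge number $((y_1+iy_2)\bmod P)\bmod\deg(v)$ at $v$;
- $g_i$ is edge number $((y_3+iy_4)\bmod P)\bmod\deg(u)$ at the endpoint $u\in U$ of $f_i$.

In the *ideal experiment*, $v$ is chosen as for a uniform seed, but all these edge numbers are chosen uniformly and independently. In that experiment each $f_i$ and each $g_i$ is uniform on $F$.

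For a uniform seed, the four residues modulo $P$ belonging to two distinct indices are independent and uniform. Reduction modulo a degree gives each edge at most twice its uniform probability. Thus an event about $(f_i,g_i)$ has at most 4 times its ideal probability, and an event about two indices has at most 16 times its ideal probability.

The elements of the scheduling instance are the tuples $(j,c,\omega,h)$ with $0\le j<L$, $0\le c<2^j$, $\omega\in\Omega$, and $h\in\mathcal H$. The tests are indexed by the triples $(i,g,a)$ with $0\le i<k$, $g\in F$, and $a\in\Sigma_U$. Writing $\mathrm{bit}_j(i)=\lfloor i/2^j\rfloor\bmod2$, the test contains the element exactly when

$$i\equiv c\pmod{2^j},\qquad g=g_i,\qquad h(\pi_{f_i}(a))=\mathrm{bit}_j(i).\tag{7}$$

The priority of the element is $4^{-j}/(|\Omega||\mathcal H|)$. If we choose $e=(j,c,\omega,h)$ by picking $j$ uniformly and then $c,\omega,h$ uniformly, we get

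$$\mathsf E_e\mathsf M_t[\boldsymbol\sigma]=L\cdot\mathbb E\big[2^{-j}\mathsf M_t[e]\big].\tag{8}$$

### 5.2 Analysis

**Lemma 6.** *If the formula is satisfiable, then $\mathrm{opt}_D\text{-}\mathsf E_e\mathsf M_t\le3LN$.*

*Proof.* Fix a labeling that satisfies all edges, and cycle through rounds $i=0,\ldots,k-1$. Round $i$ invokes $(i,g,a_g)$ for all $g\in F$, where $a_g$ is the label of the endpoint of $g$ in $U$.

Let $\beta$ be the label of the vertex $v$ determined by $\omega$. Since $f_i$ and $g_i$ share their endpoint in $U$, the element $(j,c,\omega,h)$ is covered in every round $i\equiv c+2^jh(\beta)\pmod{2^{j+1}}$. So $\mathsf M_t[e]\le(2^{j+1}+1)N\le3\cdot2^jN$, and (8) gives the claim. □

**Lemma 7.** *If the formula is unsatisfiable, then every schedule has $\mathsf E_e\mathsf M_t\ge\alpha LN/12$.*

*Proof.* We consider only the first $\alpha kN$ positions of the schedule. At *level* $j$, divide them into $2^{L-j}$ windows of length $\alpha2^jN$. By (8), it suffices to show that with probability at least $1/12$, the random element $(j,c,\omega,h)$ is uncovered in some window of level $j$.

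Given $\omega$, a position holding $(i,g,a)$ is *visible* if $g=g_i$. Its *symbol* is then $(i,\pi_{f_i}(a))$. Let $m_x$ be the number of visible positions with symbol $x$, and let $Y=\sum_xm_x$. We consider only symbols with $m_x\ge1$. Each position is visible with probability at most $4/N$, so

$$\mathbb E[Y]\le4\alpha k,\qquad\Pr[Y>k^2]\le4\alpha/k\le1/8.\tag{9}$$

*Collisions are rare.* A *collision* is a pair of symbols $(i,\beta),(i',\beta)$ with $i\ne i'$. Let $\Lambda(i,g)$ be the set of labels $a$ for which $(i,g,a)$ is invoked. Fix $i\ne i'$. If $Y\le k^2$ and these indices collide, then the following event occurs: the lists $\Lambda(i,g_i)$ and $\Lambda(i',g_{i'})$ both have size at most $k^2$, and they contain labels $a$ and $a'$, respectively, with $\pi_{f_i}(a)=\pi_{f_{i'}}(a')$. Let $\theta$ be the probability of this event in the ideal experiment.

Label the vertices independently at random. Each $u\in U$ picks a uniform incident edge $g$ and a uniform label from $\Lambda(i,g)$. Each $v\in V$ picks $(f_{i'},g_{i'})$ as in the ideal experiment, picks a uniform $a'\in\Lambda(i',g_{i'})$, and takes the label $\pi_{f_{i'}}(a')$. Empty lists give arbitrary labels. The expected fraction of satisfied edges is at least $\theta/k^4$, so $\theta\le k^4\epsilon$. Summing over pairs of indices gives

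$$\Pr[Y\le k^2\text{ and there is a collision}]\le\frac{k^2}2\cdot16k^4\epsilon=\frac18.\tag{10}$$

*Most windows are light.* For a symbol $x$, put

$$d_j=L-j-\lfloor\log_2m_x\rfloor,\qquad r_j(x)=\max\{1,d_j\}\le L.$$

The number $n_j(x)$ of windows of level $j$ that contain $x$ is at most $\min\{m_x,2^{L-j}\}$. Hence

$$n_j(x)/2^{L-j}\le2\cdot2^{-r_j(x)}.\tag{11}$$

The ratio $n_j(x)/r_j(x)$ is at most $m_x/d_j$ when $d_j\ge1$, and at most $m_x2^{d_j}$ when $d_j\le0$. The $d_j$ are distinct integers not exceeding $L$, so

$$\sum_jn_j(x)/r_j(x)\le m_x(\ln L+3).\tag{12}$$

Given $(j,c,\omega)$ and a window $W$ of level $j$, let $S(W)$ be the set of symbols $(i,\beta)$ in $W$ with $i\equiv c\pmod{2^j}$. Define

$$\mathrm{cost}(W)=\sum_{x\in S(W)}1/r_j(x),$$

and call $W$ *light* if its cost is at most 1. For random $(j,c,\omega)$ and a uniform window $W$ of level $j$, (9) and (12) give

$$\mathbb E[\mathrm{cost}(W)]=\frac1{Lk}\,\mathbb E_\omega\sum_x\sum_j\frac{n_j(x)}{r_j(x)}\le\frac{4\alpha(\ln L+3)}L\le\frac18.$$

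By Markov's inequality, the probability that fewer than half of the windows of level $j$ are light is at most $1/4$. Combining this with (9) and (10), with probability at least $1/2$ over $(j,c,\omega)$ there is no collision and at least half of the windows are light. Fix such a triple.

*Some light window misses the element.* By (7), $W$ misses $(j,c,\omega,h)$ exactly when $h(\beta)\ne\mathrm{bit}_j(i)$ for all $(i,\beta)\in S(W)$. As there is no collision, distinct symbols constrain $h$ at distinct points. A light window has $|S(W)|\le L$. With averages taken over light windows, define

$$Z=\operatorname{avg}_W\,2^{|S(W)|}\,\mathbf 1[W\text{ misses }(j,c,\omega,h)].$$

Our choice of $\mathcal H$ gives

$$\mathbb E_h[Z]\ge0.99,\qquad\mathbb E_h[Z^2]\le0.01+\operatorname{avg}_{W,W'}2^{|S(W)\cap S(W')|}.$$

Since $W$ is light, $|S(W)\cap S(W')|$ is a convex combination of $0$ and the numbers $r_j(x)$, $x\in S(W)\cap S(W')$, in which $r_j(x)$ has coefficient $1/r_j(x)$. By convexity,

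$$2^{|S(W)\cap S(W')|}\le1+\sum_{x\in S(W)}\frac{2^{r_j(x)}}{r_j(x)}\,\mathbf 1[x\in S(W')].$$

By (11), $x$ appears in at most a fraction $4\cdot2^{-r_j(x)}$ of the light windows. The average of the right side over $W'$ is therefore at most $1+4\,\mathrm{cost}(W)\le5$. The Cauchy–Schwarz inequality now gives $\Pr_h[Z>0]\ge0.99^2/5.01>1/6$. The overall probability of a miss is at least $1/12$. □

*Proof of Theorem 3.* The instance has $n=\mathrm{poly}(\nu,k)$ elements and is built in time $\mathrm{poly}(\nu)2^{\mathrm{poly}(k)}$. If some element lies in no test, the formula is unsatisfiable by Lemma 6. Otherwise, by Lemmas 6 and 7, we can decide satisfiability by evaluating any periodic schedule whose approximation ratio is less than $\alpha/36$.

For constant $L$ the reduction is polynomial, and $\alpha$ can be made arbitrarily large. This proves the first claim.

For the second, take $L=\lfloor\gamma\log_2\nu\rfloor$, with a constant $\gamma>0$ small enough that the construction takes time $2^{O(\nu^{1/4})}$. Then $\log n=\Theta(\log\nu)$, so $\alpha=\Omega(\log n/\log\log n)$. A formula with $z$ variables and no repeated clauses has size $\nu=O(z^3\log z)$. A polynomial-time approximation with ratio below $\alpha/36$ would thus decide it in time $2^{o(z)}$, contradicting ETH. □

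## 6 More on continuous scheduling

### 6.1 $\mathrm{SUM}_e$ with small tests

Theorem 1 bounds the wait of each element separately. Applied to a solution of the convex program in Lemma 1, it gives an $O(\log\Delta)$-approximation for $\mathsf E_e\mathsf M_t$. The better of our two schedules therefore has ratio

$$O\big(\min\{\log\Delta,\ \log n/\log\log n\}\big).$$

We do not know whether the dependence on $\Delta$ is optimal for this objective.

### 6.2 Combinations of objectives

Fix an integer $s\ge2$. Run the $\mathrm{SUM}_e$ schedule at every $s$-th position and the $\mathrm{MAX}_e$ schedule at the other positions. Waits in the first schedule grow by a factor of at most $s$. A wait of length $X$ in the second grows to at most $Xs/(s-1)+1$. The additive term costs at most 1 in the ratio, because $p_e\le\mathrm{opt}_D\text{-}\mathsf M_e\mathsf M_t$ for all $e$.

For every fixed $\epsilon>0$, we thus obtain a single schedule with ratio $(1+\epsilon)\ln\Delta+O(\ln\ln\Delta)$ for $\mathsf M_e\mathsf M_t$ and ratio $O(\log n/\log\log n)$ for $\mathsf E_e\mathsf M_t$.
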